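# A Lower Bound for Lifelong Learning from Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

PAC-Bayesian bounds for lifelong learning divide the complexity of the transferred prior by the number of tasks, $n$, although the learner has seen $nm$ examples. When the prior is only the starting point of a linear learner, it is natural to suspect that this wastes a factor of $m$.

We determine how much is wasted, up to a subpolynomial factor, in the parameter transfer model of Pentina and Lampert. For both of their losses and ridge parameter $C=m$, the complexity can always be divided by a further factor of order $\log m$, but in general by no more than $\exp(O(\sqrt{\log m}))$. The lower bound is built from locally decodable codes. It holds for every base learner that fine-tunes within the span of its inputs, and it limits every agent that learns a prior mean. For the untruncated squared loss, by contrast, the whole factor $m$ can be gained up to logarithms.

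## 1. Introduction

A common way to reuse experience is to learn a weight vector from earlier tasks and fine-tune it on each new one. There are two resources for learning this vector: the number of tasks, $n$, and the number of examples per task, $m$. Tasks are often the scarcer of the two, which raises a question: *to what extent can examples replace tasks when learning a prior?*

**The price of a prior.** Pentina and Lampert (2014) proved a PAC-Bayesian bound in the task environment model of Baxter (2000). Their first application is parameter transfer, where the prior mean is the center of the regularizer in ridge regression. For prior means of norm at most $R$, their step from observed to future tasks costs a term of order $R/\sqrt n$, once its free parameter is optimized.

Later work sharpened the form of the bound (Amit and Meir, 2018; Rothfuss et al., 2021; Guan and Lu, 2022; Zakerinia and Lampert, 2025). At a constant level of risk, the order of this term has not improved. It also appears in the analysis of convex Lipschitz losses by Denevi et al. (2019).

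There are reasons to expect $R/\sqrt{nm}$ instead. The complexity of a shared representation is divided by $nm$ in multitask learning (Maurer et al., 2016), and in transfer learning under task diversity (Tripuraneni et al., 2020). Konobeev et al. (2021) quantify the contribution of every example for the squared loss with Gaussian task vectors.

Moreover, the usual lower bounds do not apply. An environment with two tasks forces a term $1/\sqrt n$, but says nothing about $R$. Giving each task its own coordinate forces $R/\sqrt n$ if there is no fine-tuning, but a learner that fits its data overwrites that coordinate.

In this work we show that the expectation of a polynomial gain is false for both losses of Pentina and Lampert (Theorem 1). We also show that their term can nevertheless be improved by an unbounded factor (Theorem 4), and that the expected gain does occur for the untruncated squared loss (Theorem 6).

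**Locally decodable codes.** We recall the one concept from coding theory that we need, a variant of the smooth codes of Katz and Trevisan (2000). Let $p$ be an odd prime. An *$(N,K,q,L)$-code modulo $p$* consists of codewords $z(s)\in\mathbb Z^K$ for $s\in\{\pm1\}^N$ and decoding vectors $v_{a,l}\in\mathbb Z^K$ for $a\in[N]$, $l\in[L]$, such that

$$\langle z(s),v_{a,l}\rangle\equiv s_a \pmod p\qquad\text{for all }s,a,l. \tag{1}$$

We require that all entries have absolute value at most $p/2$, that each $v_{a,l}$ has at most $q$ nonzero entries, and that $v_{a,1},\dots,v_{a,L}$ have disjoint supports. In particular, $L\le K$. Placing $k$ copies on disjoint coordinates gives a $(kN,kK,q,L)$-code.

We will use codewords as priors, message bits as tasks, and decoding vectors as inputs. A task then has so many orthogonal inputs that fine-tuning cannot repair a wrong prior. Yet all of its examples together reveal only one bit.

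The closest earlier idea is due to Briët, Dvir and Gopi (2017), who showed that local decoding corresponds to slow uniform convergence for smooth functions on the Boolean cube. Their passage from codes to functions uses general functions of $q$ bits, and their normalization loses a factor $2^{q/2}$. We need risks of linear predictors, for a prescribed loss and after fine-tuning, and we can afford to lose only a polynomial in $q$.

## 2. Limits of Parameter Transfer

We use the model of Pentina and Lampert (2014, Section 2.1), with inputs of unit norm in $\mathbb R^d$. Task distributions $D_1,\dots,D_n$ are drawn i.i.d. from an environment, and each provides a sample $S_i\sim D_i^m$. A *base learner* maps a prior $\mathcal N(w_P,I)$ and a sample to a posterior $\mathcal N(w_Q,I)$ over linear predictors. The main example is ridge regression,

$$w_Q=\arg\min_w\ \|w-w_P\|^2+\frac Cm\sum_{j=1}^m(y_j-\langle w,x_j\rangle)^2=Aw_P+b. \tag{2}$$

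Here $A=(I+\frac CmXX^\top)^{-1}$ and $b=\frac CmAXY$, where $X$ has the inputs as columns and $Y$ is the vector of labels.

More generally, we call a base learner a *fine-tuning method* if $w_Q-w_P$ always lies in the span of the training inputs. This includes (2) for every $C$, support vector machines regularized towards $w_P$, and gradient descent started at $w_P$.

Unless stated otherwise, the loss of a prediction $\hat y$ is either the $0/1$ loss $\mathbf 1[\operatorname{sign}\hat y\ne y]$ with $y\in\{\pm1\}$, or the truncated squared loss $\min\{(\hat y-y)^2,1\}$ with $y\in\mathbb R$.

For a hyperposterior $\mathcal Q$ over prior means, the *transfer risk* $\operatorname{er}(\mathcal Q)$ is the expected loss of the Gibbs predictor on a new task, with $w_P\sim\mathcal Q$ and a new training sample. The *expected multi-task risk* $\widetilde{\operatorname{er}}(\mathcal Q)$ is the average over $i$ of its expected loss on $D_i$ after training on $S_i$. For $\mathcal Q=\mathcal N(w,I)$ we write $\operatorname{er}(w)$ and $\widetilde{\operatorname{er}}(w)$. Our object of study is the environment-level gap

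$$\Delta_n(R)=\mathbf E\sup_{\|w\|\le R}\big(\operatorname{er}(w)-\widetilde{\operatorname{er}}(w)\big).$$

For the hyperprior $\mathcal P=\mathcal N(0,I)$ one has $\mathrm{KL}(\mathcal Q\|\mathcal P)=\|w\|^2/2$, and the PAC-Bayesian argument gives $\Delta_n(R)\le R/(2\sqrt n)$. Our main result nearly reverses this inequality.

**Theorem 1.** *There is an absolute constant $c$ such that the following holds for both losses. Let $M\ge2$, $\Gamma=\exp(c\sqrt{\log M})$ and $R^2\ge M\Gamma$. Assume that either*

- *(i) the base learner is a fine-tuning method and $m\le M$, or*
- *(ii) the base learner is ridge regression with $C\le M$, and $m$ is arbitrary.*

*Then there is a finite set of tasks in dimension $d\le R^2$ with the following properties.*

*(a) For the uniform environment on these tasks and every $n$,*

$$\Delta_n(R)\ge\frac1\Gamma\min\Big\{1,\frac R{\sqrt n}\Big\}.$$

*(b) Let $n\le R^2/\Gamma$. For every agent that maps $(D_i,S_i)_{i\le n}$ to a distribution $\mathcal Q$ over prior means in $\mathbb R^d$, there is an environment on these tasks in which*

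$$\mathbf E\operatorname{er}(\mathcal Q)\ge\inf_{\|w\|\le R}\operatorname{er}(w)+\frac1\Gamma .$$

**Proof.** We first turn an arbitrary code into a set of tasks and derive both lower bounds in terms of its parameters. Then we choose the code.

*The tasks.* Fix an $(N,K,q,L)$-code modulo $p$ and put

$$h=qp^2,\qquad J=qp,\qquad T=5h,\qquad \varepsilon=\frac1{10h}.$$

Extend $\mathbb R^K$ by new orthonormal vectors $e_1,\dots,e_L,e_1',\dots,e_L'$, so that $d=K+2L$. For integers $|j|\le J$ define

$$x_{a,l,j}=\frac1h\Big(v_{a,l}-\frac{jp}2e_l+t_{a,l,j}\,e_l'\Big),\qquad w(s)=10h\Big(z(s)+\sum_{l=1}^Le_l\Big),$$

where $t_{a,l,j}\ge0$ is chosen so that $\|x_{a,l,j}\|=1$. This is possible because $\|v_{a,l}\|^2\le h/4$ and $|jp/2|\le h/2$. For fixed $a$, inputs with different indices $l$ are orthogonal. We also have

$$\langle w(s),x_{a,l,j}\rangle=10\Big(\langle z(s),v_{a,l}\rangle-\frac{jp}2\Big),\qquad \|w(s)\|^2\le100h^3K. \tag{3}$$

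Let $W(t)=(-1)^{\lfloor 2t/p\rfloor}$ be the square wave of period $p$. There is one task $(a,\sigma)$ for each $a\in[N]$ and $\sigma\in\{\pm1\}$. To generate an example, draw $l$ uniformly from $[L]$ and proceed as follows.

- *Classification.* Draw $j$ uniformly from $\{-J,\dots,J\}$. Output $x=x_{a,l,j}$ and $y=\sigma(-1)^j$.
- *Regression.* Output $x=x_{a,l,0}$ and an independent label $y$, uniform on $Y_\sigma=\{y\in[-T,T):W(y/10)=\sigma\}$.

Let $f_{a,\sigma}(w_P)$ be the expected loss on task $(a,\sigma)$ with prior mean $w_P$, averaged over the training sample. Let $F_{a,\sigma}(s)$ be its average over $w_P\sim\mathcal N(w(s),I)$. The next lemma says that no prior helps much with both versions of a task, whereas $w(s)$ helps with the version $s_a$ of every task.

**Lemma 2.** *Assume (i) or (ii), and $L\ge300h^2M$. There is $f_0\in[\frac12,1]$ such that for all $a$, $s$ and $w_P\in\mathbb R^d$,*

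$$\tfrac12\big(f_{a,+1}(w_P)+f_{a,-1}(w_P)\big)\ge f_0-\tfrac14\varepsilon, \tag{4}$$

$$F_{a,s_a}(s)\le f_0-\tfrac34\varepsilon,\qquad F_{a,-s_a}(s)\ge f_0+\tfrac34\varepsilon. \tag{5}$$

The proof is in Appendix A. For the next two steps, suppose that $L\ge300h^2M$ and $100h^3K\le R^2$. Then the lemma applies and $\|w(s)\|\le R$ for all $s$.

*The uniform gap.* Let the observed tasks $(a_i,\sigma_i)$ be uniform, and put $B_a=\sum_{i:a_i=a}\sigma_i$. Let $s_a$ be the sign of $B_a$, with ties broken by independent fair coins. Then $s$ is uniform and independent of $(a_1,\dots,a_n)$.

Write $F_{a,\sigma}(s)=\alpha_a(s)-\sigma\beta_a(s)$, so that $s_a\beta_a(s)\ge3\varepsilon/4$ by (5). Given the tasks, the samples are independent of $s$. Therefore

$$\mathbf E\operatorname{er}(w(s))=\mathbf E\,\frac1N\sum_a\alpha_a(s),\qquad \mathbf E\,\widetilde{\operatorname{er}}(w(s))=\mathbf E\,\frac1n\sum_i\alpha_{a_i}(s)-\mathbf E\,\frac1n\sum_aB_a\beta_a(s).$$

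The two terms containing $\alpha$ are equal. With $\nu=n/N$, it follows that $\Delta_n(R)\ge\frac{3\varepsilon}{4\nu}\mathbf E|B_1|$. Since $\mathbf EB_1^2=\nu$ and $\mathbf EB_1^4\le\nu+3\nu^2$, Hölder's inequality gives $\mathbf E|B_1|\ge\nu/\sqrt{1+3\nu}$. Hence

$$\Delta_n(R)\ge\frac{3\varepsilon}8\min\Big\{1,\sqrt{N/n}\Big\}. \tag{6}$$

*Arbitrary agents.* Now draw $s$ uniformly, and let the environment be uniform on the tasks $(a,s_a)$. Condition on the agent's observations and internal randomness. For every unobserved index $a$, the bit $s_a$ is still uniform, so (4) bounds the agent's expected loss on that task. At most $n$ indices are observed. If $n\le\varepsilon N/4$, then

$$\mathbf E\operatorname{er}(\mathcal Q)\ge\Big(1-\frac nN\Big)\Big(f_0-\frac\varepsilon4\Big)\ge f_0-\frac\varepsilon2 .$$

By (5), $\operatorname{er}(w(s))\le f_0-3\varepsilon/4$. For some $s$, the agent's expected excess risk is therefore at least $\varepsilon/4$.

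*The code.* We use a special case of the multiplicity codes of Kopparty, Saraf and Yekhanin (2014). A proof is included in Appendix B.

**Lemma 3.** *For every odd prime $p$ and integer $r\ge1$ there is a $(p^r,K,4^rp,p^{r-1})$-code modulo $p$ with $K\le4^rp^r$.*

Take $r=\lceil\sqrt{\log_2M}\rceil+12$ and a prime $p\in(2^r,2^{r+1})$. Choose the absolute constant $c$ so that $\Gamma\ge p^{45}$ for all $M\ge2$. Then $h\le p^5$ and

$$L=p^{11}p^{r-12}\ge300h^2M.$$

From $(r-13)^2\le\log_2M$ we get $p^r\le2^{r(r+1)}\le Mp^{27}$. Thus $k=\lfloor R^2/p^{r+18}\rfloor\ge1$. For the sum of $k$ copies of the code, $N=kp^r$ and $K\le p^2N$, so

$$N\ge\frac{R^2}{2p^{18}},\qquad d\le100h^3K\le p^{18}N\le R^2,\qquad \varepsilon\ge\frac1{10p^5}.$$

Part (a) now follows from (6). Part (b) follows because $\varepsilon N/4\ge R^2/\Gamma$ and $\varepsilon/4\ge1/\Gamma$. ∎

To interpret the theorem, take $M=m$. Since $\Gamma=m^{o(1)}$, the term $\sqrt{\mathrm{KL}(\mathcal Q\|\mathcal P)/n}$ cannot be replaced by $\sqrt{\mathrm{KL}(\mathcal Q\|\mathcal P)/(nm^\gamma)}$ for any $\gamma>0$. This already fails at $R^2=m^{1+o(1)}$, just beyond the point where the single-task bound $R/\sqrt m$ becomes vacuous. Case (ii) covers the limit of unlimited data per task: for fixed $C$, the lower bound persists as $m\to\infty$.

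Part (b) shows that a different form of bound does not avoid the obstruction. Let $U(w)\in[0,1]$ be any data-dependent function that, in every environment, bounds $\operatorname{er}(w)$ for all $\|w\|\le R$ with probability $1-\delta$. Apply (b) to the agent that minimizes $U$. For $n\le R^2/\Gamma$ there is then an environment in which the expected minimum of $U$ exceeds the optimal risk on this ball by at least $1/\Gamma-\delta$.

The next two sections show what can be gained.

### 2.1 Bounded Losses

The factor $\Gamma$ in Theorem 1(a) cannot be replaced by a constant, because the PAC-Bayesian term admits a logarithmic improvement in every environment.

**Theorem 4.** *Let the base learner be ridge regression, and put $\rho=\frac1{2C}+\frac2m$ and $\Lambda=\log(1+1/\rho)$. For both losses, every dimension and every environment,*

$$\Delta_n(R)\le\frac{3R}{2\sqrt{n\Lambda}}. \tag{7}$$

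*Moreover, with probability at least $1-\delta$, for all $w\in\mathbb R^d$,*

$$\operatorname{er}(w)\le\widetilde{\operatorname{er}}(w)+\frac{3(\|w\|+1)}{2\sqrt{n\Lambda}}+\sqrt{\frac{\log\big((\|w\|+2)^2/\delta\big)}{2n}}. \tag{8}$$

**Proof.** Widening the hyperposterior and hyperprior reduces their divergence, but blurs the risk. We undo the blur one frequency at a time, using the following lemma, which is proved in Appendix C.

**Lemma 5.** *For $i\le n$, let $(\chi_i,v_i)\in\mathbb C\times\mathbb R^d$ be random, with $|\chi_i|\le1$ and $\|v_i\|\le1$. For $\omega,\Lambda>0$ put*

$$\varphi_i(w)=\operatorname{Re}\mathbf E\,\chi_ie^{\mathrm i\omega\langle w,v_i\rangle},\qquad \kappa_i=\|\mathbf E\,v_iv_i^\top\|_F,\qquad V=\frac1n\sum_i\big(1+\Lambda\kappa_i+(e^\Lambda-1)\kappa_i^2\big).$$

*For independent uniform signs $\sigma_i$,*

$$\mathbf E_\sigma\sup_{\|w\|\le R}\frac1n\sum_i\sigma_i\varphi_i(w)\le\omega R\sqrt{\frac V{n\Lambda}}.$$

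Fix a task and its sample. Under the hyperposterior $\mathcal N(w,I)$, the prediction at $x$ is Gaussian with mean $u=\langle w,Ax\rangle+\langle b,x\rangle$ and variance $\theta=1+\|Ax\|^2$. By Fourier inversion, its expected $0/1$ loss and its expected truncated squared loss are

$$\frac12-\frac y\pi\int_0^\infty\frac{\sin\omega u}\omega\,e^{-\theta\omega^2/2}\,d\omega\qquad\text{and}\qquad 1-\frac1\pi\int_0^\infty\psi(\omega)\cos(\omega(u-y))\,e^{-\theta\omega^2/2}\,d\omega,$$

where $\psi(\omega)=\int_{-1}^1(1-t^2)\cos(\omega t)\,dt$ satisfies $|\psi|\le4/3$. The integrands are dominated uniformly in $(x,y)$. The risk on the task therefore has the form

$$\mathrm{const}+\int_0^\infty g(\omega)\operatorname{Re}\mathbf E_{(x,y)}\big[\chi_\omega e^{\mathrm i\omega\langle w,Ax\rangle}\big]\,d\omega, \tag{9}$$

where $|\chi_\omega|\le1$ and $\chi_\omega$ does not depend on $w$. The weight is $g(\omega)=e^{-\omega^2/2}/(\pi\omega)$ in the first case and $g(\omega)=4e^{-\omega^2/2}/(3\pi)$ in the second. In both cases $\int_0^\infty\omega g(\omega)\,d\omega\le4/(3\pi)$.

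We will apply the lemma with $v=Ax$. Let $\Sigma=\mathbf E\,xx^\top$ and $\hat\Sigma=XX^\top/m$, so that $\kappa=\|A\Sigma A\|_F$. An eigenvalue $t$ of $\hat\Sigma$ gives the eigenvalue $t/(1+Ct)^2\le\min\{t,1/(4C)\}$ of $A\hat\Sigma A$. Since $\operatorname{tr}\hat\Sigma=1$, we obtain $\|A\hat\Sigma A\|_F^2\le1/(4C)$. Also $\|A\|\le1$ and $\mathbf E\|\Sigma-\hat\Sigma\|_F^2\le1/m$. Hence $\mathbf E\kappa^2\le\rho$. Using $\log(1+t)\le\sqrt t$, we get

$$\mathbf EV\le1+\Lambda\sqrt\rho+(e^\Lambda-1)\rho\le3.$$

By symmetrization, $\Delta_n(R)$ is at most twice the expected Rademacher average of the functions (9). Condition on the tasks and samples, move the supremum inside the integral, and apply Lemma 5. This gives

$$\Delta_n(R)\le2\cdot\frac4{3\pi}\cdot R\sqrt{\frac3{n\Lambda}},$$

which implies (7). For (8), apply McDiarmid's inequality to the supremum over each ball of integer radius $k\ge1$, with failure probability $\delta/(k(k+1))$. Then take $k=\lfloor\|w\|\rfloor+1$. ∎

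Inequality (8) replaces the first step in the proof of Pentina and Lampert. Their second step, which bounds $\widetilde{\operatorname{er}}$ by observable quantities, applies unchanged.

We can now state how far the first step can be improved. For ridge regression, let $g^*$ be the largest number such that $\Delta_n(R)\le R/\sqrt{ng^*}$ for all $n$, $R$, dimensions and environments. With $M=\min\{C,m\}\ge2$, Theorems 1 and 4 give

$$\boxed{\ \frac49\log\Big(1+\frac{2M}5\Big)\ \le\ g^*\ \le\ \exp\big(2c\sqrt{\log M}\big).\ } \tag{10}$$

### 2.2 Squared Loss

Pentina and Lampert truncate the squared loss to meet a boundedness assumption. This changes the required number of tasks polynomially, as an application of standard matrix concentration shows.

**Theorem 6.** *Consider ridge regression with $C=m$, the loss $(\hat y-y)^2$, and labels $|y|\le T$, where $T\ge1$. For every $\eta\in(0,1]$, with probability at least $1-\delta$, for all $w$,*

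$$\Big(1-\frac\eta2\Big)\operatorname{er}(w)\le\widetilde{\operatorname{er}}(w)+10\log(edn)\log\frac{e(d+1)}\delta\cdot\frac{\|w\|^2+mT^2}{\eta\,nm}.$$

**Proof.** We use one inequality twice, first within a task and then across tasks. Appendix D derives it from a result of Tropp (2012).

**Lemma 7.** *Let $Z_1,\dots,Z_l$ be i.i.d. positive semidefinite $k\times k$ matrices of norm at most $B$, and let $\eta\in(0,1]$ and $t>0$. With probability at least $1-ke^{-t}$,*

$$(1-\eta/2)\,l\,\mathbf EZ_1\preceq\sum_jZ_j+(Bt/\eta)I.$$

For a task and its sample, let $\tau=\max\{1,\lambda_{\max}(\frac m2\Sigma-XX^\top)\}$. Lemma 7 gives $\Pr(\tau>t)\le de^{-t}$ for $t\ge1$. By the definition of $\tau$ we have $\Sigma\preceq\frac{2\tau}mA^{-1}$. Since $b=AXY$ and $X^\top AX\preceq I$, it follows that

$$\|A\Sigma A\|\le\frac{2\tau}m,\qquad b^\top\Sigma b\le2\tau T^2 .$$

The Gibbs risk on this task is $\mathbf E[(\langle w,Ax\rangle+\langle b,x\rangle-y)^2+1+\|Ax\|^2]$. It equals $\bar w^\top Z\bar w$, where $\bar w=(w,T\sqrt m)$ and $Z$ is positive semidefinite with diagonal blocks $A\Sigma A$ and

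$$\frac{\mathbf E[(\langle b,x\rangle-y)^2+1+\|Ax\|^2]}{mT^2}\le\frac{4\tau+4}m .$$

The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks, so $\|Z\|\le10\tau/m$.

Put $\tau_0=\log(edn)$. The tail bound gives $\mathbf E[\tau\mathbf 1_{\tau>\tau_0}]\le(\tau_0+1)/(en)\le\tau_0/n$. Apply Lemma 7 to the $n$ matrices $Z_i\mathbf 1_{\tau_i\le\tau_0}$ with $t=\log((d+1)/\delta)$, and add the omitted part of the expectation. With probability at least $1-\delta$,

$$\Big(1-\frac\eta2\Big)\mathbf EZ\preceq\frac1n\sum_iZ_i+\frac{10\tau_0}{nm}\Big(\frac t\eta+1\Big)I .$$

Evaluating both sides at $\bar w$ proves the theorem. ∎

For a direct comparison, take the regression tasks of Theorem 1 with $C=M=m$ and $R^2=m\Gamma$. They satisfy $T\le\Gamma$ and $d\le m\Gamma$. For fixed $\delta$ and $n\le m$, the complexity term in Theorem 6 is $m^{o(1)}/(\eta n)$ on the ball of radius $R$. For the same tasks and predictors, the gap under the truncated loss remains at least $m^{-o(1)}$ up to $n=m$.

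## 3. Conclusion

We studied whether examples can replace tasks in PAC-Bayesian parameter transfer. For the $0/1$ and truncated squared losses, the environment-level term of Pentina and Lampert can be improved by an unbounded factor, but by no power of the sample size. For the untruncated squared loss, almost the full factor of the sample size can be gained.

The remaining gap in (10) is tied to coding theory. If for every $L$ there were codes with $p$, $q$ and $K/N$ polylogarithmic in $L$, our proof would give $g^*\le(\log M)^{O(1)}$. A super-polylogarithmic improvement of Theorem 4 would therefore rule out such codes.

Our lower bound has limits. Its constants are large, the excess risk in Theorem 1(b) is $M^{-o(1)}$ rather than constant, and it does not exclude bounds that lose a constant factor in the risk. It also leaves open what can be gained by learning the covariance of the prior together with its mean.

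## A. Proof of Lemma 2

We first analyze predictions that ignore the training labels, and then bound the effect of the base learner.

**Predictions that ignore the labels.** The inputs have the same distribution under $(a,+1)$ and $(a,-1)$. Consider any randomized prediction rule that uses only $w_P$, the training inputs and the test input.

In classification, its two risks average to $f_0=1/2$.

In regression, the sets $Y_{+1}$ and $Y_{-1}$ partition $[-T,T)$, and each has length $T$. The risk of a prediction $\hat y$ is

$$1-\frac1T\int_{Y_\sigma}\big(1-(\hat y-y)^2\big)_+\,dy .$$

The integrand has total integral $4/3$, so the two risks average to at least $f_0=1-2/(3T)$.

**The codeword without fine-tuning.** If $w_Q=w_P\sim\mathcal N(w(s),I)$, the Gibbs prediction is $\hat y=\langle w(s),x\rangle+\xi$ with $\xi\sim\mathcal N(0,2)$. By Chebyshev's inequality, $|\xi|<4$ with probability at least $7/8$.

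Fix $l$ and put $u=\langle z(s),v_{a,l}\rangle$. Then $|u|\le h/4$. By (1), the square wave $W$ equals $s_a$ on $(u-\frac12,u+\frac12)$.

For classification we use an alternating sum of thresholds, the classical device for computing parity with threshold gates:

$$G(t)=\sum_{j=-J}^J(-1)^j\operatorname{sign}(t-jp/2).$$

It equals $1$ on $(0,p/2)$ and jumps by $2(-1)^j$ at $jp/2$. Away from the thresholds it therefore takes values in $\{\pm1\}$, and it agrees with $W$ for $|t|<h/2$. By (3), the risk given $l$ is

$$\frac12-\frac{\sigma\,\mathbf E\,G(u+\xi/10)}{2(2J+1)},\qquad\text{where}\quad s_a\,\mathbf E\,G(u+\xi/10)\ge\frac34 .$$

Since $2J+1\le h$, this risk is at most $f_0-\varepsilon$ for $\sigma=s_a$ and at least $f_0+\varepsilon$ for $\sigma=-s_a$.

For regression, $|\xi|<4$ implies

$$[\hat y-1,\hat y+1]\subset(10u-5,10u+5)\subset Y_{s_a}.$$

The risk is thus at most $1-\frac78\cdot\frac4{3T}=f_0-\varepsilon$ for $\sigma=s_a$. It is at least $1-\frac18\cdot\frac4{3T}=f_0+\varepsilon$ for $\sigma=-s_a$.

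It remains to show that the base learner costs at most $\varepsilon/4$ in each of these estimates.

**Case (i).** With probability at least $1-m/L$, the index $l$ of the test input differs from all training indices. On that event $x$ is orthogonal to the training inputs, so $\langle w_Q,x\rangle=\langle w_P,x\rangle$. Fine-tuning therefore changes every risk by at most $M/L\le\varepsilon/4$. This proves (4) and (5).

**Case (ii).** The spaces $E_l=\operatorname{span}\{x_{a,l,j}:|j|\le J\}$ are mutually orthogonal and invariant under $XX^\top$, and hence under $A$. For a training input $x_i$ with index $l_i$ and a test input $x$ with index $l$, this gives

$$|\langle Ax_i,x\rangle|\le\mathbf 1[l_i=l].$$

Given the training sample and $w_P$, the right side has expectation $1/L$. We also use that shifting the mean of a unit-variance Gaussian by $t$ changes the expectation of a $[0,1]$-valued function by at most $|t|/2$.

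We have $b=\frac Cm\sum_iy_iAx_i$ and $|y_i|\le5h$, so $\mathbf E|\langle b,x\rangle|\le5hC/L$. Dropping $b$ from (2) changes each risk by at most $5hM/(2L)\le\varepsilon/4$. The remaining rule ignores the labels, which proves (4).

For (5), use the identity

$$w_Q-w_P=\frac Cm\sum_i\big(y_i-\langle w_P,x_i\rangle\big)Ax_i .$$

By (3), $|\langle w(s),x_i\rangle|\le7.5h$. For $w_P\sim\mathcal N(w(s),I)$ we obtain

$$\mathbf E|\langle w_Q-w_P,x\rangle|\le\frac CL(5h+7.5h+1)\le\frac{13hM}L .$$

Replacing $w_Q$ by $w_P$ changes each risk by at most $13hM/(2L)\le\varepsilon/4$. ∎

## B. Proof of Lemma 3

Identify the message positions with $\mathbb F_p^r$. Given $s$, let $f$ be the polynomial of degree at most $p-1$ in each variable with $f(a)=s_a$ for all $a$. Its total degree is at most $r(p-1)$. Define its Hasse derivatives by $f(u+Z)=\sum_\alpha f^{(\alpha)}(u)Z^\alpha$, where $\alpha$ ranges over multi-indices.

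The codeword lists $f^{(\alpha)}(u)$ for all $u\in\mathbb F_p^r$ and $|\alpha|\le r$. It has $\binom{2r}r\le4^r$ symbols per point.

Fix $a$ and one of the $p^{r-1}$ directions $e$ with first coordinate $1$. Put $g(t)=f(a+te)$. For $t\in\mathbb F_p\setminus\{0\}$ and a single variable $Z$,

$$g(t+Z)=\sum_\alpha f^{(\alpha)}(a+te)\,e^\alpha Z^{|\alpha|}.$$

The symbols at $a+te$ thus determine $g(X)$ modulo $(X-t)^{r+1}$, and they do so linearly. The product of these $p-1$ coprime moduli has degree $(r+1)(p-1)>\deg g$. By the Chinese remainder theorem, $s_a=g(0)$ is a fixed linear function of the at most $4^rp$ symbols on the line with $a$ removed.

For different directions these punctured lines are disjoint. Representing all symbols and coefficients by integers in $(-p/2,p/2)$ gives the code. ∎

## C. Proof of Lemma 5

We combine Gaussian perturbation, as in PAC-Bayesian margin bounds (Langford and Shawe-Taylor, 2002), with Fourier deconvolution (Stefanski and Carroll, 1990). The argument is a Gaussian analogue of the subsampling bound for smooth codes of Katz and Trevisan (2000).

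Let $\tau=\sqrt\Lambda/\omega$ and define

$$G_i(u)=\mathbf E\big[\chi_i\exp\big(\mathrm i\omega\langle u,v_i\rangle+\Lambda\|v_i\|^2/2\big)\big].$$

For $u\sim\mathcal N(w,\tau^2I)$, the Gaussian characteristic function gives $\mathbf E_u\operatorname{Re}G_i(u)=\varphi_i(w)$. Put $v=v_i$ and $\zeta=\chi_ie^{\mathrm i\omega\langle w,v\rangle}$, and let $(\zeta',v')$ be an independent copy of $(\zeta,v)$. The same formula gives

$$\mathbf E_u|G_i(u)|^2=\mathbf E\big[\zeta\overline{\zeta'}\,e^{\Lambda\langle v,v'\rangle}\big].$$

Expand the exponential and bound its terms.

- The constant term is $|\mathbf E\zeta|^2\le1$.
- The linear term is $\Lambda\|\mathbf E\zeta v\|^2\le\Lambda\|\mathbf Evv^\top\|\le\Lambda\kappa_i$, by the Cauchy–Schwarz inequality.
- The term of order $k\ge2$ has absolute value at most $\frac{\Lambda^k}{k!}\mathbf E\langle v,v'\rangle^2=\frac{\Lambda^k}{k!}\kappa_i^2$.

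Hence $\sum_i\mathbf E_u|G_i(u)|^2\le nV$ for every $w$.

For $\lambda>0$ let

$$\Psi(u)=\sum_i\Big(\lambda\sigma_i\operatorname{Re}G_i(u)-\frac{\lambda^2}2\big(\operatorname{Re}G_i(u)\big)^2\Big).$$

Since $\cosh t\le e^{t^2/2}$, we have $\mathbf E_\sigma e^{\Psi(u)}\le1$. The change of measure inequality $\mathbf E_Q\Psi\le\mathrm{KL}(Q\|P)+\log\mathbf E_Pe^\Psi$ gives, for all $\|w\|\le R$,

$$\lambda\sum_i\sigma_i\varphi_i(w)-\frac{\lambda^2nV}2\le\frac{R^2}{2\tau^2}+\log\mathbf E_{u\sim\mathcal N(0,\tau^2I)}e^{\Psi(u)}.$$

Take the supremum over $w$ and then the expectation over $\sigma$. By Jensen's inequality, the last term has expectation at most zero. Choosing $\lambda=R/(\tau\sqrt{nV})$ completes the proof. ∎

## D. Proof of Lemma 7

Tropp (2012, Lemma 3.4) shows that independent random symmetric matrices $Y_j$ satisfy

$$\mathbf E\operatorname{tr}\exp\Big(\sum_jY_j\Big)\le\operatorname{tr}\exp\Big(\sum_j\log\mathbf Ee^{Y_j}\Big).$$

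Let $\gamma=1-e^{-\eta}$. From $e^{-\eta x}\le1-\gamma x$ on $[0,1]$ and $\log x\le x-1$ we get $\log\mathbf Ee^{-\eta Z_j/B}\preceq-\gamma\,\mathbf EZ_1/B$. Apply Tropp's inequality to the matrices $-\eta Z_j/B$ together with the constant matrix $\gamma l\,\mathbf EZ_1/B$. This gives

$$\mathbf E\operatorname{tr}\exp\Big(\frac{\gamma l\,\mathbf EZ_1-\eta\sum_jZ_j}B\Big)\le k .$$

By Markov's inequality, the largest eigenvalue of the exponent exceeds $t$ with probability at most $ke^{-t}$. The claim follows from $\gamma/\eta\ge1-\eta/2$. ∎

## References

Amit, R. and Meir, R. Meta-learning by adjusting priors based on extended PAC-Bayes theory. *ICML*, 2018.

Baxter, J. A model of inductive bias learning. *JAIR*, 2000.

Briët, J., Dvir, Z. and Gopi, S. Outlaw distributions and locally decodable codes. *ITCS*, 2017. arXiv:1609.06355.

Denevi, G., Ciliberto, C., Grazzi, R. and Pontil, M. Learning-to-learn stochastic gradient descent with biased regularization. *ICML*, 2019. arXiv:1903.10399.

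Guan, J. and Lu, Z. Fast-rate PAC-Bayesian generalization bounds for meta-learning. *ICML*, 2022.

Katz, J. and Trevisan, L. On the efficiency of local decoding procedures for error-correcting codes. *STOC*, 2000.

Konobeev, M., Kuzborskij, I. and Szepesvári, C. A distribution-dependent analysis of meta-learning. *ICML*, 2021. arXiv:2011.00344.

Kopparty, S., Saraf, S. and Yekhanin, S. High-rate codes with sublinear-time decoding. *Journal of the ACM*, 2014.

Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NIPS*, 2002.

Maurer, A., Pontil, M. and Romera-Paredes, B. The benefit of multitask representation learning. *JMLR*, 2016.

Pentina, A. and Lampert, C. H. A PAC-Bayesian bound for lifelong learning. *ICML*, 2014. arXiv:1311.2838.

Rothfuss, J., Fortuin, V., Josifoski, M. and Krause, A. PACOH: Bayes-optimal meta-learning with PAC-guarantees. *ICML*, 2021. arXiv:2002.05551.

Stefanski, L. A. and Carroll, R. J. Deconvoluting kernel density estimators. *Statistics*, 1990.

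Tripuraneni, N., Jordan, M. I. and Jin, C. On the theory of transfer learning: the importance of task diversity. *NeurIPS*, 2020.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

Zakerinia, H. and Lampert, C. H. Fast rate bounds for multi-task and meta-learning with different sample sizes. *NeurIPS*, 2025. arXiv:2505.15496.
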